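# Stable spline priors beyond BIBO stability: Hankel singular values and optimal reduced order models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the continuous-time systems drawn from the stable spline prior of Pillonetto and De Nicolao, known to be almost surely BIBO stable. We show that they are almost surely nuclear, a strictly stronger property, and that their Hankel singular values $\sigma_k$ are asymptotic to a deterministic multiple of $k^{-2}$. Almost surely, the best model of order $k$ has an error of exact order $k^{-3/2}$ in the BIBO norm and in every $\mathbf L^p$, $1\le p<\infty$, and of exact order $k^{-2}$ in $H_\infty$. These results extend to every exponentially damped stationary Gaussian process whose spectral density is asymptotic to a positive multiple of $|\omega|^{-2m}$, $m>1/2$, with the exponents $2$ and $3/2$ replaced by $m$ and $m-1/2$. Realizations are then nuclear exactly when $m>1$, so those of the TC and DC priors are not. For the same kernels, the reproducing kernel Hilbert space is dense in the space of nuclear systems, and the largest $\sigma_k$ over its unit ball is of exact order $k^{-m-1/2}$.

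*Key words:* linear system identification; stable spline kernel; Gaussian processes; Hankel singular values; nuclear systems; model reduction

## 1 Introduction

We consider linear time-invariant systems whose impulse response is modeled as a Gaussian process. This description was proposed for system identification by Pillonetto and De Nicolao [20], together with the stable spline kernel. Their analysis has two main results. Realizations of the prior belong almost surely to $\mathbf L^p$ for all $1\le p<\infty$, and so are BIBO stable [20, Proposition 10]. The associated reproducing kernel Hilbert space (RKHS) has a spectral characterization and is dense in the continuous functions on compact sets [20, Proposition 11]. They also recommend projecting the nonparametric estimate onto low-order models when these are needed for control.

Later work has settled the qualitative stability question. Khosravi and Smith [14] showed that a zero-mean Gaussian process with kernel $K$ is almost surely BIBO stable if and only if $\int K(t,t)^{1/2}dt<\infty$. Pillonetto and Bisiacco [18] characterized the discrete-time covariances that admit a stable, possibly non-Gaussian, process. Fang, Zhang and Chen [7] described stable spline spaces and their relatives as weighted Sobolev spaces. These results do not say how well a system drawn from the prior can be represented with $k$ states. That depends on its Hankel singular values, whose summability, called nuclearity, is the assumption behind the error bounds for balanced truncation in [8,12]. Kernel and Hankel nuclear norm regularizers were compared in [19], without determining the Hankel spectrum under the kernel prior.

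For deterministic systems, summability of powers of the singular values is characterized by Besov conditions [6,17]. Exact asymptotics are available for impulse responses with isolated singularities, as in delay systems [9,21], and so are optimal $H_\infty$ approximation rates for delay systems [10]. Stable spline realizations are outside the scope of those asymptotic formulas, since their roughness is spread over the whole time axis. On the random side, Bryc, Dembo and Jiang [3] obtained the limiting spectral distribution of large Hankel matrices with independent antidiagonals. Pastur and Pushnitski [15] studied the density of states of ergodic Hankel operators, a class different from the compact operators met here.

In this paper the stability result of [20] is strengthened in two ways. First, we find the almost sure asymptotics of the Hankel singular values, which imply nuclearity and hence BIBO stability. Second, finiteness of the $\mathbf L^p$ norm is replaced by the exact order of the $\mathbf L^p$ distance from the systems of order $k$. Both results hold for exponentially damped stationary priors with a power-law spectral tail. To our knowledge they are new already for the original stable spline kernel. We also obtain the corresponding sharp bounds for the RKHS.

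Section 2 sets up the class of priors. Section 3 deals with Hankel singular values, Section 4 with reduced order models, and Section 5 with the RKHS. Section 6 specializes the results to the usual kernels. After the conclusions, an appendix contains all the proofs.

## 2 Preliminaries

Let $X=[0,\infty)$. For $g\in\mathbf L^1(X)$ with Laplace transform $G$, the Hankel operator on $\mathbf L^2(X)$ is

$$(\Gamma_gv)(s)=\int_X g(s+t)v(t)\,dt .$$

It is compact, and its singular values are denoted by $\sigma_1(g)\ge\sigma_2(g)\ge\dots$ For a compact operator $T$, let $\|T\|_{S_q}^q=\sum_k\sigma_k(T)^q$. We use the standard facts [17]

$$\|\Gamma_g\|\le\|G\|_{H_\infty}\le\|g\|_1,\qquad \|\Gamma_g\|_{S_2}^2=\int_X t|g(t)|^2dt,$$

$$\sigma_{k+l-1}(T+T')\le\sigma_k(T)+\sigma_l(T'),\tag{1}$$

and the subadditivity of $\|\cdot\|_{S_q}^q$ for $0<q\le1$.

The system is *nuclear* if $\sum_k\sigma_k(g)<\infty$. Its BIBO norm then satisfies $\|g\|_1\le2\sum_k\sigma_k(g)$, see [8].

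Let $\mathcal P_k$ be the set of real impulse responses $b_1^Te^{Bt}b_2$ with $B$ a Hurwitz matrix of size at most $k$. Their Hankel operators have rank at most $k$. The optimal reduction errors of a system $f$, with transfer function $F$, are

$$\Delta_k^{(p)}(f)\doteq\inf_{g\in\mathcal P_k}\|f-g\|_p,\qquad \Delta_k^{H}(f)\doteq\inf_{g\in\mathcal P_k}\|F-G\|_{H_\infty}.$$

For positive sequences, $u_k\asymp v_k$ means that $u_k/v_k$ has positive lower limit and finite upper limit.

The priors we study have the form

$$f(t)=e^{-at}x(t),\qquad K(s,t)=e^{-a(s+t)}\int_{\mathbf R}e^{\mathrm i\omega(s-t)}\mu(d\omega).\tag{2}$$

Here $a>0$, and $x$ is a real, measurable, zero-mean stationary Gaussian process with finite spectral measure $\mu$. Kernels with this structure are discussed in [4,23]. All of them satisfy the stability criterion of [14].

**Definition 1** *The kernel (2) has order $m>1/2$ and intensity $c>0$ if $\mu(d\omega)=S(\omega)d\omega/2\pi$ and*

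$$\lim_{|\omega|\to\infty}|\omega|^{2m}S(\omega)=c^2 .$$

The stable spline kernel of [20] has order 2, as shown in Section 6. In general $m$ need not be an integer.

## 3 Hankel singular values: spectral analysis

We first introduce the constants that appear in the asymptotics.

**Definition 2** *Let $s_1,\dots,s_{2n}$ be independent standard exponential variables. Set $s_{2n+1}=s_1$ and $e_i=s_i+s_{i+1}$. A partition $\varpi$ of $\{1,\dots,2n\}$ into pairs is balanced if each pair $b=\{i,j\}$ has $i$ odd and $j$ even. In that case put $\ell_b=e_i-e_j$. Let $p_\varpi$ be the joint density at the origin of the $n-1$ variables $\ell_b$ with $2n\notin b$, with $p_\varpi=1$ if $n=1$. Define*

$$M_n\doteq\sum_{\varpi\ \mathrm{balanced}}p_\varpi .$$

*Let $V$ be a positive random variable with $\mathbf E V^n=M_{n+1}$ for all $n\ge0$, and set*

$$\gamma_m\doteq\frac1\pi\,\mathbf E\,V^{\frac1{2m}-1}.$$

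Lemma 8 in the appendix shows that $V$ exists, that its law is unique, and that

$$1/\pi\le\gamma_m\le 2m/\pi .\tag{3}$$

The next proposition is our main result.

**Proposition 3** *Let $f$ be the process (2), with kernel of order $m>1/2$ and intensity $c$. Then, almost surely,*

$$\lim_{k\to\infty}k^m\sigma_k(f)=\frac{c\,\gamma_m^m}{(2a)^{m+1/2}} .\tag{4}$$

*In particular, $f$ is almost surely nuclear if $m>1$, and almost surely not nuclear if $m\le1$.*

The limit depends on the prior only through its damping and the tail of its spectrum. If only nuclearity is of interest, no assumption on the tail is needed.

**Proposition 4** *Let $f$ be the process (2), with an arbitrary finite spectral measure $\mu$. Then $f$ is nuclear with probability one if*

$$\sum_{j\in\mathbf Z}\mu([j,j+1))^{1/2}<\infty ,\tag{5}$$

*and with probability zero otherwise.*

Condition (5) is a frequency-domain counterpart of the criterion in [14]. It is in the spirit of the deterministic trace class criteria of [6,17], but we prove it directly.

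## 4 Optimal finite-dimensional approximation

Proposition 10 of [20] says that $\|f\|_p$ is finite. The following result gives the rate at which this norm can be reduced by subtracting a model of order $k$.

**Proposition 5** *Let $f$ be the process (2), with kernel of order $m>1/2$. Then, almost surely,*

$$\Delta_k^{(p)}(f)\asymp k^{-m+1/2}\quad\text{for all }1\le p<\infty,\qquad \Delta_k^H(f)\asymp k^{-m}.$$

*The $\mathbf L^p$ lower bound remains true if the error is measured on any fixed interval of positive length and unstable models are allowed.*

The exponent $m-1/2$ is the one familiar from linear expansions of Gaussian processes. The lower bound shows that choosing the poles as a function of the realization does not improve it, even for $p=1$. The optimal errors in the BIBO norm and in $H_\infty$ therefore differ by a factor of order $\sqrt k$.

**Remark 6** *For $m>1$, the $H_\infty$ upper bound can also be derived from Proposition 3 through the rational approximation theorems of Pekarskii [16]. Our direct construction covers all $m>1/2$. For $m>1$, the classical bound $2\sum_{j>k}\sigma_j(f)$ of [8,12] is larger than the optimal error by a factor of order $k$.*

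## 5 The hypothesis space

Let $\mathcal H_K$ be the RKHS of $K$, with norm $\|\cdot\|_K$. Its elements have Hankel singular values that decay half an order faster than those of the realizations.

**Proposition 7** *Let the kernel (2) have order $m>1/2$.*

*(i) There is a constant $C$ such that*

$$\sum_{k\ge1}k^{2m}\sigma_k(g)^2\le C\|g\|_K^2\qquad\forall g\in\mathcal H_K .$$

*In particular, every element of $\mathcal H_K$ is nuclear.*

*(ii) It holds that $\sup_{\|g\|_K\le1}\sigma_k(g)\asymp k^{-m-1/2}$.*

*(iii) $\mathcal H_K$ is dense in the space of nuclear systems, normed by $\sum_k\sigma_k$. It is also dense in $\mathbf L^p(X)$, $1\le p<\infty$, and in the space $C_0(X)$ of continuous functions vanishing at infinity.*

Part (iii), whose proof is a short duality argument, extends the density statement of [20] from compact sets to the whole time axis and to system norms.

## 6 Examples

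### 6.1 The stable spline kernel

The covariance used in [20], with scale $\lambda$ and rate $\beta$, can be written as

$$\lambda^2e^{-3\beta(s+t)/2}\Big(\tfrac12e^{-\beta|s-t|/2}-\tfrac16e^{-3\beta|s-t|/2}\Big).$$

This is (2) with $a=3\beta/2$ and

$$S(\omega)=\frac{\lambda^2\beta^3}{(\omega^2+\beta^2/4)(\omega^2+9\beta^2/4)} .$$

Hence $m=2$ and $c=\lambda\beta^{3/2}$. Almost surely the system is nuclear, and

$$k^2\sigma_k(f)\to\frac{\gamma_2^2}{9\sqrt3}\,\frac\lambda\beta,\qquad \Delta_k^{(p)}(f)\asymp k^{-3/2},\qquad \Delta_k^H(f)\asymp k^{-2}.$$

The full model of [20] adds a term $\theta e^{-\beta t}$. This has order one, so the three statements are unaffected.

### 6.2 TC and DC kernels

The DC covariance [5] is $\lambda^2e^{-a(s+t)}e^{-\alpha|s-t|}$ with $\alpha>0$, and the TC covariance is the case $\alpha=a$. Here $S(\omega)=2\alpha\lambda^2/(\omega^2+\alpha^2)$, so $m=1$. Almost surely,

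$$k\sigma_k(f)\to\gamma_1\lambda\sqrt{2\alpha}\,(2a)^{-3/2},\qquad \Delta_k^{(p)}(f)\asymp k^{-1/2},\qquad \Delta_k^H(f)\asymp k^{-1}.$$

These realizations are BIBO stable but not nuclear. Thus nuclearity separates the stable spline prior from the TC and DC priors, which the criterion of [14] does not distinguish.

### 6.3 Posterior realizations and estimates

Fix the hyperparameters and a finite set of noisy outputs for which the posterior is proper. By Bayes' formula, the posterior law of the component (2) is absolutely continuous with respect to its prior law. Propositions 3 and 5 therefore hold also with posterior probability one.

The posterior mean behaves differently. It belongs to $\mathcal H_K$ up to the term $\theta e^{-\beta t}$, so Proposition 7 gives $\sigma_k=o(k^{-m-1/2})$. The tail of the Hankel spectrum of the estimate thus understates that of almost every system drawn from the posterior.

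## 7 Conclusions

For exponentially damped stationary Gaussian priors of order $m>1/2$, we have determined the almost sure asymptotics of the Hankel singular values and the exact order of the optimal reduction error in $H_\infty$ and in $\mathbf L^p$, $1\le p<\infty$. For the stable spline prior, this replaces almost sure BIBO stability with nuclearity and sharp approximation rates.

The analysis is restricted to continuous time and to exponential damping. The constant $\gamma_m$ is specified through a moment sequence and bounded in (3), but we have no closed form for it. We also do not know whether the normalized errors in Proposition 5 converge.

## Appendix

For $A=(2a)^{m-1/2}/c$, the process $Af(t/2a)$ has damping $1/2$ and intensity $1$. Its singular values are $2aA\,\sigma_k(f)$. We may therefore assume $a=1/2$ and $c=1$. For Proposition 4 only the time scaling is used, and it does not affect (5).

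The letter $C$ denotes finite constants that may change from line to line. In almost sure bounds they may depend on the realization. We write $\langle j\rangle=1+|j|$.

We use two facts on Gaussian measures [2].

- An $L$-Lipschitz function of a standard normal vector has variance at most $L^2$. It falls below its mean by $u$ or more with probability at most $e^{-u^2/2L^2}$.
- If zero-mean jointly Gaussian variables $\eta_j$ satisfy $\sum|\eta_j|<\infty$ with positive probability, then $\sum\mathbf E|\eta_j|<\infty$. This follows from the zero-one law and Fernique's theorem.

### An expansion in damped exponentials

The following expansion is of multipole type, cf. [11]. Write $x(t)=\int e^{\mathrm i\omega t}Z(d\omega)$, where $Z$ is the Gaussian spectral random measure. Let $I_0=[-1/8,1/8]$. For $j\ge1$, let $I_j=(j/4-1/8,j/4+1/8]$ and $I_{-j}=-I_j$. Put $\mu_j=\mu(I_j)$ and

$$\zeta_{jn}=\int_{I_j}(8\omega-2j)^nZ(d\omega),\qquad \psi_{jn}(t)=e^{-t/2+\mathrm ijt/4}\frac{(\mathrm it/8)^n}{n!}.$$

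Expanding $e^{\mathrm i\omega t}$ about $\omega=j/4$ gives

$$f=\sum_{j\in\mathbf Z}f_j,\qquad f_j=\sum_{n\ge0}\zeta_{jn}\psi_{jn}.\tag{6}$$

The terms with indices $(j,n)$ and $(-j,n)$ are complex conjugates. The families $(\zeta_{jn})_n$, $j\ge0$, are independent, and $\mathbf E|\zeta_{jn}|^2\le\mu_j$. Moreover,

$$\|\psi_{jn}\|_1=2\cdot4^{-n},\qquad|\psi_{jn}(t)|\le2^{-n}e^{-t/4},\qquad\operatorname{rank}\Gamma_{\psi_{jn}}\le n+1.\tag{7}$$

The series in $n$ converges absolutely in $\mathbf L^1(X)$, almost surely. The symmetric partial sums in $j$ converge in mean in $\mathbf L^1(X)$, hence almost surely along a subsequence.

Let $A_j=\sum_n2^{-n}|\zeta_{jn}|$. Then $A_{-j}=A_j$, and $\mathbf EA_j^4\le C\mu_j^2$ by Minkowski's inequality. From (7),

$$\|\Gamma_{f_j}\|_{S_q}^q\le\sum_n(n+1)(2^{1-n}A_j)^q=C_qA_j^q,\qquad0<q\le1.\tag{8}$$

Suppose now that the kernel has order $m$, so that $\mu_j\le C\langle j\rangle^{-2m}$. From here on $q\doteq1/(2m)<1$. The independent variables $\langle j\rangle^{2m}A_j^2$, $j\ge0$, have bounded means and variances. By the strong law of large numbers their averages are almost surely bounded. Summing over dyadic ranges and using Hölder's inequality, we get almost surely, for all $J\ge1$,

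$$\sum_{|j|\le J}A_j^q\le CJ^{1/2},\qquad\sum_{|j|>J}A_j^2\le CJ^{1-2m}.\tag{9}$$

### A limit theorem for band-limited processes

Let $\varphi\ge0$ be smooth, even, compactly supported and not identically zero. Let $x_\Omega$ be a zero-mean stationary Gaussian process with spectral density $\varphi(\omega/\Omega)$. Its covariance is $\Omega\rho(\Omega t)$, where $\rho$ is the inverse Fourier transform of $\varphi$. Denote by $T_\Omega$ the Hankel operator of $e^{-t/2}x_\Omega(t)$, and set

$$\nu_\Omega=\frac1\Omega\sum_k\sigma_k(T_\Omega)^2\,\delta_{\sigma_k(T_\Omega)^2}.$$

**Lemma 8** *The variable $V$ of Definition 2 exists, its law is unique, and (3) holds. Whatever the joint law of the processes $x_\Omega$, almost surely $\nu_\Omega$ converges weakly along $\Omega=1,4,9,\dots$ to the measure $\nu_\varphi$ defined by*

$$\int h\,d\nu_\varphi=\frac1{2\pi}\int_{\mathbf R}\varphi(y)\,\mathbf E\,h(V\varphi(y))\,dy .$$

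*Proof.* We adapt the moment method of [3].

*Means.* We have

$$\operatorname{Tr}T_\Omega^{2n}=\int_{X^{2n}}e^{-(s_1+\dots+s_{2n})}\prod_{i=1}^{2n}x_\Omega(e_i)\,ds .$$

Wick's formula gives

$$\mathbf E\operatorname{Tr}T_\Omega^{2n}=\sum_\varpi\Omega^n\,\mathbf E\prod_{b\in\varpi}\rho(\Omega\ell_b).\tag{10}$$

The sum runs over all pairings, $\ell_b=e_i-e_j$ for $b=\{i,j\}$, and the $s_i$ are independent standard exponential variables.

Up to a factor, the only linear relation among the forms $e_i$ is $\sum(-1)^ie_i=0$. So the $n$ forms $\ell_b$ are linearly independent unless $\varpi$ is balanced. In that case their only relation is $\sum_b\ell_b=0$.

Any $d$ linearly independent forms in the $s_i$ have a log-concave joint density. Such a density is bounded, and continuous in the interior of its support. Since $\rho$ is bounded and integrable, a product in (10) containing $d$ independent forms has expectation $O(\Omega^{-d})$. Unbalanced pairings thus contribute $O(1)$.

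For a balanced pairing, the origin is interior to the support, because it is the image of $s=(1,\dots,1)$ under a surjective linear map. Rescale the $n-1$ independent forms by $\Omega$. By dominated convergence, the corresponding term of (10), divided by $\Omega$, tends to $p_\varpi\rho^{*n}(0)$. Hence

$$\Omega^{-1}\mathbf E\operatorname{Tr}T_\Omega^{2n}\to M_n\,\frac1{2\pi}\int\varphi^n.\tag{11}$$

*Variances.* The variance of $\operatorname{Tr}T_\Omega^{2n}$ is a sum like (10) over the pairings of two cycles of length $2n$ in which some pair joins the two cycles. In a linear relation among the $2n$ forms $\ell_b$, the coefficients of the $e_i$ alternate along each cycle and are opposite on paired indices. The joining pair leaves at most one free coefficient. So at least $2n-1$ forms are independent, and the variance is $O(\Omega)$. By Chebyshev's inequality and the Borel–Cantelli lemma, (11) holds almost surely along the squares with the expectation removed.

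*The limit law.* If the larger element of $b$ is $j<2n$, then $\ell_b$ contains $s_{j+1}$ with coefficient $\pm1$ and no variable of higher index. Given the other $n+1$ variables, these $n-1$ variables are therefore mapped to the forms by a triangular map with Jacobian $\pm1$. It follows that $p_\varpi\le1$ and $M_n\le n!$. Also $M_1=1$. For $n=2$ the two balanced pairings give $s_1-s_3$ and $s_4-s_2$, so $M_2=\frac12+\frac12=1$.

Limits of moment sequences of measures on $[0,\infty)$ are again such sequences, by Stieltjes' criterion. Apply this to $\nu_\Omega$, and then let $\varphi$ tend to the indicator of $[-\pi,\pi]$, boundedly and with bounded supports. This shows that $(M_{n+1})_{n\ge0}$ is the moment sequence of some $V\ge0$. Since $M_n\le n!$, both the law of $V$ and $\nu_\varphi$ are determined by their moments. The weak convergence follows.

*Bounds.* The operator $K_\Omega=\mathbf ET_\Omega^2$ has kernel $e^{-(s+t)/2}\Omega\rho(\Omega(s-t))$. The same rescaling as above gives the limit of Kac–Murdock–Szegő type [13]

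$$\Omega^{-1}\operatorname{Tr}K_\Omega^n\to\int_Xe^{-ns}ds\;\rho^{*n}(0)=\frac1n\,\frac1{2\pi}\int\varphi^n .$$

So the eigenvalues of $K_\Omega$ obey the same limit theorem as those of $T_\Omega^2$, with $V$ replaced by a variable $U$ uniform on $[0,1]$.

For $\eta>0$, the function $v\mapsto v/(v+\eta)$ is operator concave. Hence

$$\mathbf E\operatorname{Tr}T_\Omega^2(T_\Omega^2+\eta)^{-1}\le\operatorname{Tr}K_\Omega(K_\Omega+\eta)^{-1}.$$

Divide by $\Omega$, use Fatou's lemma, and let $\varphi$ tend to the indicator again. This yields $\mathbf E(V+\eta)^{-1}\le\mathbf E(U+\eta)^{-1}$. Integration against $\eta^{q-1}d\eta$ gives

$$\mathbf EV^{q-1}\le\mathbf EU^{q-1}=2m .$$

In particular $V>0$ almost surely. Finally, Jensen's inequality gives $\mathbf EV^{q-1}\ge(\mathbf EV)^{q-1}=1$. ∎

### Proof of Proposition 3

Let $N(u;T)$ be the number of singular values of $T$ larger than $u$. By (1), $N(u+v;T+T')\le N(u;T)+N(v;T')$. Limits in $\Omega$ are first taken along the squares.

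Fix $0<\delta<1/2$. Choose a smooth, even, compactly supported $\chi$ with values in $[0,1]$ that vanishes on $[-\delta,\delta]$, equals one for $2\delta\le|y|\le1/\delta$, and satisfies

$$\int_{|y|>\delta}(1-\chi(y))^2|y|^{-2m}dy\le\delta .$$

Put $\varphi(y)=\chi(y)^2|y|^{-2m}$ and $J=\lceil4\delta\Omega\rceil$. For large $\Omega$, write

$$\Omega^m\Gamma_f=L_\Omega+T_\Omega+R_\Omega .$$

Here $L_\Omega=\Omega^m\sum_{|j|\le J}\Gamma_{f_j}$, and $T_\Omega$ is the operator of Lemma 8 for the process

$$x_\Omega(t)=\int e^{\mathrm i\omega t}\sqrt{\varphi(\omega/\Omega)/S(\omega)}\,Z(d\omega).$$

This is well defined because $S$ is positive at large frequencies.

*Low frequencies.* By (8) and (9), for every $\eta>0$,

$$\limsup\Omega^{-1}N(\eta;L_\Omega)\le\limsup\Omega^{-1}\eta^{-q}\|L_\Omega\|_{S_q}^q\le C\eta^{-q}\delta^{1/2},\tag{12}$$

where $C$ does not depend on $\delta$.

*Remainder.* $R_\Omega$ is the Hankel operator of $e^{-t/2}z(t)$, where $z$ is stationary Gaussian with spectral density $w_\Omega^2$ and

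$$w_\Omega(\omega)=\Omega^m\sqrt{S(\omega)}\,\mathbf 1_{\{|\omega|>J/4+1/8\}}-\sqrt{\varphi(\omega/\Omega)} .$$

The functions $w_\Omega(\Omega y)$ converge almost everywhere to $(1-\chi(y))|y|^{-m}\mathbf 1_{\{|y|>\delta\}}$. For large $\Omega$ they are dominated by $C|y|^{-m}\mathbf 1_{\{|y|>\delta\}}$. Hence $\limsup\Omega^{-1}\int w_\Omega^2\le\delta$ and $\int w_\Omega^4=O(\Omega)$.

The variable $\|R_\Omega\|_{S_2}^2=\int te^{-t}z(t)^2dt$ has mean $\frac1{2\pi}\int w_\Omega^2$. If $r$ is the covariance of $z$, its variance is

$$2\iint st\,e^{-s-t}r(s-t)^2\,ds\,dt\le2\int_{\mathbf R} r^2=\frac1\pi\int w_\Omega^4 .$$

By Borel–Cantelli, almost surely

$$\limsup\Omega^{-1}N(\eta;R_\Omega)\le\delta/\eta^2.\tag{13}$$

*Main part.* We have $\Omega^{-1}N(u;T_\Omega)=\int_{(u^2,\infty)}v^{-1}\nu_\Omega(dv)$. Lemma 8 and $\varphi\le|y|^{-2m}$ give

$$\limsup\frac{N(u;T_\Omega)}\Omega\le\frac1{2\pi}\mathbf E\frac{|\{y:V\varphi(y)\ge u^2\}|}{V}\le\gamma_mu^{-1/m},$$

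$$\liminf\frac{N(u;T_\Omega)}\Omega\ge\frac1{2\pi}\mathbf E\frac{|\{y:2\delta\le|y|\le1/\delta,\ V|y|^{-2m}>u^2\}|}{V},$$

where $|\cdot|$ is Lebesgue measure. As $\delta\to0$, the last expression increases to $\gamma_mu^{-1/m}$.

Use these bounds with $u=1\mp2\eta$, together with (12) and (13). Let $\delta\to0$ along a sequence, and then $\eta\to0$. Almost surely,

$$\Omega^{-1}N(\Omega^{-m};\Gamma_f)\to\gamma_m$$

along the squares. The counting function is monotone and the ratio of consecutive squares tends to one, so the limit holds as $\Omega\to\infty$ without restriction. This is equivalent to $k^m\sigma_k(f)\to\gamma_m^m$. Undoing the normalization gives (4). ∎

### Proof of Proposition 4

If (5) holds, then $\sum_j\mu_j^{1/2}<\infty$. By (8), $\sum_j\mathbf E\|\Gamma_{f_j}\|_{S_1}<\infty$, so $f$ is almost surely nuclear.

Conversely, let $h_j(t)=e^{-t/2-\mathrm ijt}$, $j\in\mathbf Z$. Parseval's identity, applied to the $2\pi$-periodization of $v(t)e^{-t/2}$, gives $\sum_j|\int vh_j|^2\le C\|v\|_2^2$. Expanding $\Gamma_f$ in its Schmidt series, we obtain $\sum_j|\eta_j|\le C\|\Gamma_f\|_{S_1}$, where

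$$\eta_j=\iint f(s+t)h_j(s)h_j(t)\,ds\,dt=\int\frac{Z(d\omega)}{(1+\mathrm i(j-\omega))^2}.$$

If $f$ is nuclear with positive probability, then $\sum_j\mathbf E|\eta_j|<\infty$. First and second Gaussian moments are comparable, and $\mathbf E|\eta_j|^2\ge\mu([j,j+1))/4$. Hence (5) holds. ∎

### Proof of Proposition 5

The errors are monotone in $k$. For the upper bounds it is thus enough to construct models of order at most $CJ$ when $J$ is a power of two.

**The $H_\infty$ error.** For $g\in\mathcal P_k$ we have $\sigma_{k+1}(f)\le\|\Gamma_{f-g}\|\le\|F-G\|_{H_\infty}$. The lower bound follows from Proposition 3.

For the upper bound, put $\varepsilon=J^{-m}$. The Laplace transform of $\psi_{jn}$ is

$$\Psi_{jn}(z)=(\mathrm i/8)^n(z+1/2-\mathrm ij/4)^{-n-1}.$$

By (9), the series $F(\mathrm i\omega)=\sum\zeta_{jn}\Psi_{jn}(\mathrm i\omega)$ converges absolutely for every $\omega$. We treat the terms with $n\ge1$ and those with $n=0$ separately.

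Let $n_j$ be the least nonnegative integer with $2^{-n_j}A_j\le\varepsilon$. Then $n_j\le C\min\{(A_j/\varepsilon)^q,(A_j/\varepsilon)^2\}$, so (9) gives $\sum_jn_j\le CJ$. Keep the terms with $1\le n<n_j$. They form a real stable system of order at most $CJ$. The other terms with $n\ge1$ contribute at most

$$\sum_j\sum_{n\ge n_j}\frac{4^{-n}|\zeta_{jn}|}{1/4+(\omega-j/4)^2}\le\sum_j\frac{\varepsilon}{1/4+(\omega-j/4)^2}\le C\varepsilon .$$

Among the terms with $n=0$, keep those with $|j|<J$. By conjugation it remains to approximate $\sum_{j\ge J}\zeta_{j0}\Psi_{j0}$.

Let $\mathcal D_h$ be the tree of dyadic blocks of integers contained in $[2^h,2^{h+1})$. For a block $Q$ with $|Q|$ elements and least element $j_Q$, define

$$Z_Q=\sum_{j\in Q}\zeta_{j0},\qquad\kappa_Q(z)=\frac1{z+|Q|/2-\mathrm ij_Q/4}.$$

Let $\Theta_Q=\kappa_Q-\kappa_{Q'}$ if $Q$ has a parent $Q'$ in $\mathcal D_h$, and $\Theta_Q=\kappa_Q$ if $Q$ is the root. Since $\kappa_{\{j\}}=\Psi_{j0}$, telescoping gives

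$$\sum_{2^h\le j<2^{h+1}}\zeta_{j0}\Psi_{j0}=\sum_{Q\in\mathcal D_h}Z_Q\Theta_Q .$$

A root satisfies $|\Theta_Q(\mathrm i\omega)|\le2/|Q|$, and there is one root of each size. Every other block satisfies

$$|\Theta_Q(\mathrm i\omega)|\le\frac{C|Q|}{|Q|^2+(\omega-j_Q/4)^2}.$$

For blocks of size $2^l$, the $j_Q$ are distinct multiples of $2^l$. Therefore $\sum_{|Q|=2^l}|\Theta_Q(\mathrm i\omega)|\le C2^{-l}$, uniformly in $\omega$.

In the trees with $2^h\ge J$, discard all blocks with $|Z_Q|\le\varepsilon|Q|^{3/4}$. The resulting error is at most $C\varepsilon\sum_l2^{-l/4}$. The number of blocks that remain is at most

$$\varepsilon^{-2}\sum_{2^h\ge J}Y_h,\qquad Y_h\doteq\sum_{Q\in\mathcal D_h}|Q|^{-3/2}|Z_Q|^2 .$$

For $Q\in\mathcal D_h$ we have $\mathbf E|Z_Q|^2\le C|Q|2^{-2mh}$, and distinct blocks of equal size give independent variables. Hence $\mathbf EY_h\le C2^{h(1-2m)}$, and the standard deviation of $Y_h$ is at most

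$$C\sum_{l=0}^h2^{-3l/2}\,2^{(h-l)/2}\,2^{l-2mh}\le C2^{h(1/2-2m)} .$$

By Borel–Cantelli, almost surely $Y_h\le C2^{h(1-2m)}$ for all $h$. So at most $CJ$ blocks remain, and each adds at most four to the order, conjugates included. We have obtained a model of order at most $CJ$ with error at most $CJ^{-m}$.

**Upper bound in $\mathbf L^p$.** For any integer $J\ge1$, let $d_j=\lceil2m\log_2(J/\langle j\rangle)\rceil$ if $\langle j\rangle<J$, and $d_j=0$ otherwise. For some fixed integer $C_0$,

$$\sum_jd_j\le C_0J,\qquad2^{-d_j}\le\min\{1,(\langle j\rangle/J)^{2m}\}.\tag{14}$$

Define

$$f^{(J)}=\sum_j\sum_{n<d_j}\zeta_{jn}\psi_{jn}\in\mathcal P_{C_0J}.$$

By (7), for almost every $t$,

$$|f(t)-f^{(J)}(t)|\le2e^{-t/4}\sum_n2^{-n/2}|P_n(t)|,\qquad P_n(t)=\sum_{j\ge0:\ d_j\le n}2^{-n/2}\zeta_{jn}e^{\mathrm ijt/4},$$

with the term $j=0$ halved. By (14), the independent Gaussian coefficients of $P_n$ have variances at most $C\max(J,\langle j\rangle)^{-2m}$. Hence $\mathbf E|P_n(t)|^2\le CJ^{1-2m}$. In particular,

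$$\mathbf E\|\Gamma_{f-f^{(J)}}\|_{S_2}^2\le CJ^{1-2m}.\tag{15}$$

Fix an integer $p\ge2$, and let $|P_n|_p$ be the $\mathbf L^p$ norm over the period $[0,8\pi]$. Equivalence of Gaussian moments gives $\mathbf E|P_n|_p\le CJ^{1/2-m}$.

Write each coefficient of $P_n$ as a linear function of two standard normal variables. A change of unit Euclidean length in all these variables changes $P_n$ by at most $CJ^{-m}$ in $\mathbf L^2$, by Parseval. It changes $P_n$ by at most $CJ^{1/2-m}$ in $\mathbf L^\infty$, by Cauchy–Schwarz. By interpolation, $|P_n|_p$ has Lipschitz constant at most $CJ^{1/2-m-1/p}$.

Consequently $W_J=\sum_n2^{-n/2}|P_n|_p$ has mean at most $CJ^{1/2-m}$ and standard deviation at most $CJ^{1/2-m-1/p}$. By Borel–Cantelli, almost surely $W_J\le CJ^{1/2-m}$ along the powers of two. Finally, $\|f-f^{(J)}\|_{p'}\le CW_J$ for all $1\le p'\le p$. Since the integer $p$ is arbitrary, the upper bound follows.

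**Lower bound in $\mathbf L^p$.** Singular values alone do not control the $\mathbf L^1$ error from below. We combine symmetrization with a lattice count, a volume argument of the kind used in [22].

For $v=(v_0,\dots,v_{2N-2})$, let $H(v)=[v_{i+j}]_{0\le i,j<N}$. Let $\mathcal R$ be the set of $w\in\mathbf R^{2N-1}$ with $\operatorname{rank}H(w)\le N/100$.

**Lemma 9** *There is $\varepsilon_0>0$ such that, for $N\ge2$, a standard normal vector $\xi\in\mathbf R^{2N-1}$ and every fixed $v$,*

$$\mathbf P\big(\exists w\in\mathcal R:\ \|\xi+v-w\|_1\le\varepsilon_0N\big)\le e^{-N/128}.$$

*Proof.* Let $D(v)$ be the Frobenius distance of $H(v)$ from the matrices of rank at most $N/50$. The function $D$ is positively homogeneous and $\sqrt N$-Lipschitz. By Cauchy–Schwarz,

$$D(\xi)^2\ge\|H(\xi)\|_F^2-\big((N/50)\operatorname{Tr}H(\xi)^4\big)^{1/2}.$$

We have $\mathbf E\|H(\xi)\|_F^2=N^2$. Also $\mathbf E\operatorname{Tr}H(\xi)^4\le3N^3$, because each of the three Wick pairings imposes a nontrivial linear constraint on the four indices. Thus $\mathbf ED(\xi)^2\ge3N^2/4$. Since the variance is at most $N$, we get $\mathbf ED(\xi)\ge N/2$. Gaussian concentration then gives

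$$\mathbf P(D(\xi)\le N/4)\le e^{-N/32}.$$

Let $\xi'$ be an independent copy of $\xi$. Suppose that both $\xi+v$ and $\xi'+v$ are within $1/8$ of a point of $\mathcal R$ in the maximum norm. Subtracting, we find $D(\xi-\xi')\le N/4$. As $D(\xi-\xi')$ has the law of $\sqrt2D(\xi)$, it follows that for every $v$

$$\mathbf P\big(\exists w\in\mathcal R:\ \|\xi+v-w\|_\infty\le1/8\big)\le e^{-N/64}.\tag{16}$$

By rounding toward zero, every vector of $\ell^1$ norm at most $\varepsilon_0N$ is within $1/8$, in the maximum norm, of a vector $z/8$ with $z\in\mathbf Z^{2N-1}$ and $\|z\|_1\le8\varepsilon_0N$. The number of such $z$ is at most

$$\varepsilon_0^{-8\varepsilon_0N}\sum_{z\in\mathbf Z^{2N-1}}\varepsilon_0^{\|z\|_1}\le\varepsilon_0^{-8\varepsilon_0N}\Big(\frac{1+\varepsilon_0}{1-\varepsilon_0}\Big)^{2N}.$$

For small $\varepsilon_0$ this is at most $e^{N/128}$. Apply (16) to each shift $v-z/8$ and add the probabilities. ∎

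We return to the lower bound. By Hölder's inequality it suffices to treat $p=1$ on a bounded interval with rational endpoints. Multiplication by $e^{t/2}$ and affine changes of time preserve the class of functions $h(t)=b_1^Te^{Bt}b_2$ with $B$ an arbitrary matrix of size at most $k$. Affine changes of time also preserve the order $m$ of the spectral density. It is therefore enough to bound $\int_0^2|x-h|$ from below, uniformly in $h$.

Define the local averages

$$y_i(x)=2N\int_{i/N}^{(i+1/2)/N}x(t)\,dt,\qquad i=0,\dots,2N-2 .$$

For real $v$,

$$\operatorname{Var}\sum_iv_iy_i(x)=\frac1{2\pi}\int S(\omega)\Big(\frac{\sin(\omega/4N)}{\omega/4N}\Big)^2\Big|\sum_lv_le^{\mathrm il\omega/N}\Big|^2d\omega .$$

Restrict the integral to $\pi N\le|\omega|\le2\pi N$, a set which covers one period of the last factor. For large $N$, this shows that the covariance of $y(x)$ dominates $\tau_N^2I$, where $\tau_N=c_1N^{1/2-m}$ and $c_1>0$. So $y(x)/\tau_N$ has the law of $\xi+v$, with $\xi$ standard normal and $v$ an independent Gaussian vector.

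Take $N=100k$. Since $y_i(h)=b_1^T(e^{B/N})^ib_3$ for some vector $b_3$, we have $y(h)/\tau_N\in\mathcal R$. Apply Lemma 9 conditionally on $v$, and then Borel–Cantelli. Almost surely, for all large $k$ and all $h$,

$$2N\int_0^2|x-h|\,dt\ge\|y(x)-y(h)\|_1>\varepsilon_0N\tau_N .$$

This is the required bound of order $k^{1/2-m}$. ∎

### Proof of Proposition 7

By the feature map description of an RKHS [1], $\mathcal H_K$ consists of the functions

$$g(t)=e^{-t/2}\int e^{\mathrm i\omega t}u(\omega)\mu(d\omega),\qquad u\in\mathbf L^2(\mu),\quad u(-\omega)=\overline{u(\omega)} .\tag{17}$$

The norm $\|g\|_K$ is the least norm of such a $u$.

(i) Take the $u$ of least norm, and let $u_j$ be the norm of its restriction to $I_j$. Expansion (6) holds for $g$ with $u\,d\mu$ in place of $Z$. Its coefficients are bounded by $C\langle j\rangle^{-m}u_j$. Truncate it as in (14), obtaining $g^{(J)}\in\mathcal P_{C_0J}$. By (1) and (7),

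$$\sigma_{(C_0+1)J}(g)\le J^{-1}\|\Gamma_{g-g^{(J)}}\|_{S_1}\le CJ^{-1}\sum_j2^{-d_j}\langle j\rangle^{-m}u_j .$$

Let $J=2^h$ and $U_l^2=\sum_{2^l\le\langle j\rangle<2^{l+1}}u_j^2$. Then (14) and Cauchy–Schwarz give

$$2^{h(m+1/2)}\sigma_{(C_0+1)2^h}(g)\le C\sum_l2^{(l-h)/2-m|l-h|}U_l .$$

Since $m>1/2$, the right side is the convolution of $(U_l)$ with a summable sequence. Its $\ell^2$ norm in $h$ is thus at most $C\|g\|_K$. Monotonicity of the singular values, together with $\sigma_1(g)\le\|g\|_1\le C\|g\|_K$, gives the inequality in (i). Nuclearity follows by Cauchy–Schwarz, because $\sum k^{-2m}<\infty$.

(ii) Let $\bar\sigma_k$ denote the supremum. By (i) and monotonicity, $\bar\sigma_k\le Ck^{-m-1/2}$.

For the converse, let $\hat f$ be the conditional expectation of $f$ given the coefficients $\zeta_{jn}$ with $n<d_j$. Their real and imaginary parts span a space with an orthonormal basis $\xi_1,\dots,\xi_d$, where $d\le2C_0J$. Then $\hat f=\sum_i\xi_i\,\mathbf E[\xi_if]$. Each function $\mathbf E[\xi_if]$ has the form (17), with norm at most one. Hence $\mathbf E\|\hat f\|_K^2\le2C_0J$.

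Conditional expectation minimizes the mean square error, so (15) holds with $\hat f$ in place of $f^{(J)}$. By (1),

$$\mathbf E\sigma_{2k}(f)\le\mathbf E\sigma_k(\hat f)+\mathbf E\sigma_k(f-\hat f)\le C\bar\sigma_kJ^{1/2}+Ck^{-1/2}J^{1/2-m}.$$

Proposition 3 and Fatou's lemma give $\liminf k^m\mathbf E\sigma_{2k}(f)>0$. Take $J=Lk$, with a fixed integer $L$ so large that $CL^{1/2-m}$ is less than this lower limit. We obtain $\liminf k^{m+1/2}\bar\sigma_k>0$.

(iii) Consider the complexification of any of the spaces in the statement. The map $z\mapsto e^{-zt}$ is analytic from the half-plane $\operatorname{Re}z>0$ into this space. Its values also span a dense subspace. For $\mathbf L^p(X)$ and $C_0(X)$, this follows from uniqueness of the Laplace transform. For nuclear systems it follows from the theorem of Coifman and Rochberg [6]: every nuclear Hankel operator is a sum, absolutely convergent in $S_1$, of rank-one Hankel operators with exponential kernels.

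Let $\Lambda$ be a continuous linear functional vanishing on $\mathcal H_K$, and put $\Phi(z)=\Lambda(e^{-zt})$. By (17) and complex linearity,

$$\int\Phi(1/2-\mathrm i\omega)u(\omega)\mu(d\omega)=0$$

for every bounded, compactly supported $u$. Since $S$ is positive at large frequencies, $\Phi$ vanishes on a half-line, and hence everywhere. So $\Lambda=0$, and density follows from the Hahn–Banach theorem. ∎
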